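# Oracle Inference Below the Selection Threshold in Ultrahigh Dimensional Partially Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests that are as powerful as if the active covariates were known are usually derived from selection consistency. They therefore assume that the minimum signal $l_n$ is at least of order $\sqrt{\log p/n}$. We determine how much signal such tests actually need in a partially linear single-index model with $p\ge n$ covariates, at most $s$ of them active. We assume sub-Gaussian data, an unknown link with two bounded derivatives, and identification and smoothness conditions on an otherwise unknown design.

Let $\Lambda\ge1$ bound the order of the largest eigenvalue of the design. When $s\log p=o(\sqrt n)$, we construct a test that uniformly attains the oracle size and local power if $nl_n^2\to\infty$ and $nl_n^2\ge C\log(s\Lambda)$. Both requirements are necessary, up to the value of $C$. For bounded $s$ and $\Lambda$ the exact condition is thus $\sqrt n\,l_n\to\infty$, as in fixed dimension, although the active covariates can then be impossible to detect. The construction also gives the oracle expansion for any prescribed linear contrast with loadings of bounded Euclidean norm. When $\sqrt n\lesssim s\log p\le n$ and $s\le n^{1/5}$, we show that the critical signal strength jumps to the order $\sqrt{\log p/n}$.

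## 1 Introduction

Regression studies with many more covariates than observations often have only a few coefficients of real interest. Two families of methods provide inference for them. Debiased and decorrelated procedures (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Ning and Liu, 2017) need no lower bound on the nuisance coefficients, but they can lose power by adjusting for inactive covariates. Partially penalized tests (Shi et al., 2019), which build on the oracle property of Fan and Li (2001), have the power of an oracle who knows the active set. Their price is a minimum signal condition. This paper determines how large that price has to be.

We work in the partially linear single-index model (PLSIM)
$$
Y=\eta(X_0+\alpha^\top X)+\beta^\top Z+\epsilon. \tag{1.1}
$$
Here $Z\in\mathbb R^q$ with $q$ fixed, $X\in\mathbb R^p$ with $p\ge n$, and $\eta$ is unknown. The active set $\mathcal A=\{j:\alpha_j\ne0\}$ has at most $s$ elements. We fix the scale of the index by giving $X_0$ the coefficient one. This is equivalent to the unit-norm convention when the first coefficient is bounded away from zero.

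In fixed dimension, Carroll et al. (1997) and Liang et al. (2010) developed estimation and testing for (1.1). Cui, Guo and Zhang (2024) allowed $p$ to grow exponentially. They showed that an $F$-type statistic for $H_0:\beta=0$ has the same noncentral $\chi^2$ limit as the oracle statistic. Their conditions require $s=o(n^{1/6})$ and a minimum signal of larger order than both $\sqrt{\log p/n}$ and $n^{-2/7}$. They discuss this assumption at length, and leave inference without it for future work.

No proof based on selection consistency can avoid the factor $\sqrt{\log p}$ (Wainwright, 2009). In ultrahigh dimension that factor is a power of $n$. For the linear model with known sparsity, van de Geer (2019, Example 1.1) observed that signals of larger order than $n^{-1/2}$ already reduce the Cramér–Rao bound to the oracle variance. She pointed to consistent selection as the way to attain that bound. Cai and Guo (2017) and Xie and Huang (2026) found optimal rates of inference without a minimum signal condition. To our knowledge it has remained open, even for linear regression, whether oracle power is attainable between the scales $n^{-1/2}$ and $\sqrt{\log p/n}$.

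We make three contributions, under the conditions of Section 2.1. Write $l_n$ for the minimum signal and $\Lambda$ for the order of the largest eigenvalue of the design.

First, for $s\log p=o(\sqrt n)$, we attain the oracle expansion and the oracle power when
$$
nl_n^2\to\infty\quad\text{and}\quad nl_n^2\ge C\log(s\Lambda). \tag{1.2}
$$
The dimension $p$ does not appear. Second, we prove that (1.2) is necessary up to the constant. Third, we show that the gain disappears exactly when $s\log p$ reaches the order $\sqrt n$. For $\sqrt n\lesssim s\log p\le n$ a signal of order $\sqrt{\log p/n}$ is necessary, and it is sufficient if $s\le n^{1/5}$.

The reason for (1.2) is that only a limited number of covariates can have a noticeable omitted-variable effect on a given target, and the design tells us which they are. Only these have to be classified correctly. The list changes whenever a covariate enters the model, so the search must be iterated. We show that the search nevertheless follows a path that does not depend on the errors.

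Several ingredients are borrowed. Using the design to locate potential confounders goes back to double selection (Belloni, Chernozhukov and Hansen, 2014), which retains them all instead of testing them. Unequal testing thresholds appear in Genovese, Roeder and Wasserman (2006), and Xie and Huang (2026) treat large and small loadings separately. Our coordinate estimators combine balancing weights (Javanmard and Montanari, 2014; Hirshberg and Wager, 2018) with differencing (Yatchew, 1997).

Section 2 constructs the estimator and gives its expansion. Section 3 treats testing and the lower bounds. Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Targeted profile least squares estimators

We observe $n$ independent copies of $(Y,X_0,X,Z)$. Put $V=(Z^\top,X^\top)^\top$, $\theta=(\beta^\top,\alpha^\top)^\top$, $U_a=X_0+a^\top X$ and $U=U_\alpha$. The regression function is $m=m_{\theta,\eta}=\eta(U)+\beta^\top Z$.

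The target is $\Gamma^\top\theta$, where $\Gamma$ is a given $(q+p)\times d$ matrix with $d$ fixed and $\|\Gamma\|\le1$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm. A subscript $j$ refers to the coordinate of $X_j$. For $S\subset\{1,\dots,p\}$, a subscript $S$ keeps all coordinates of $Z$ together with those of $X_j$, $j\in S$.

Fix constants $M,K\ge1$ and a $C^1$ weight function $\omega:\mathbb R\to[0,1]$ that is positive exactly on a bounded open interval $I$. For $s\ge1$ let
$$
\Theta=\{\theta:\|\alpha\|_0\le s,\ \|\theta\|\le M\},\qquad
\mathcal H=\{\eta\in C^2(\mathbb R):|\eta(0)|,\|\eta'\|_\infty,\|\eta''\|_\infty\le M\}.
$$
Define
$$
n_0=\lceil n^{3/4}(s\log p+n^{1/4})^{1/2}\rceil,\qquad N=n-n_0,\qquad \delta^2=(s\log p+n^{1/4})/n_0 .
$$
If $s\log p=o(\sqrt n)$, then $n_0=o(n)$ and $n^{-3/8}\le\delta=o(n^{-1/4})$. The last $n_0$ observations are used for a pilot fit, and observations $1,\dots,N$ for everything else.

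**Pilot fit.** Let $\mathcal H_n\subset\mathcal H$ be a minimal $n^{-2/5}$-net for the supremum norm on $[-\log n,\log n]$. For $|S|\le s$, take a minimal $n^{-1}$-net of $\{\theta\in\Theta:\operatorname{supp}\alpha\subset S\}$. Let $\mathcal N_S$ be the set of regression functions formed from these two nets. Least squares over $\bigcup_S\mathcal N_S$ gives $\check m=m_{\check\theta,\check\eta}$. Put $\check U=U_{\check\alpha}$.

**Working regression.** Linearize at the pilot by setting
$$
D=(Z^\top,\check\eta'(\check U)X^\top)^\top,\qquad Y^*=Y-\check m+\check\theta^\top D .
$$
Let $\mathbf D$ and $\mathbf Y^*$ collect the $N$ observations of these variables. We profile out the link by centering within the bins $B=\lfloor\sqrt n\,\check U\rfloor$. Let $\Pi$ be the $N\times N$ matrix that replaces each entry of a vector by its bin average, and let $\hat\Sigma=N^{-1}\mathbf D^\top(I_N-\Pi)\mathbf D$.

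Given $S$ and numbers $b=(b_j)_{j\notin S}$, let $\hat\theta(S;b)$ minimize
$$
\|(I_N-\Pi)(\mathbf Y^*-\mathbf D\vartheta)\|^2\quad\text{subject to }\vartheta_j=b_j,\ j\notin S. \tag{2.1}
$$
The normal equations give the omitted-variable formula
$$
\Gamma^\top\hat\theta(S;b)=\Gamma^\top\hat\theta(S;0)+\sum_{j\notin S}c_j(S)b_j,\qquad
c_j(S)=\Gamma_j^\top-\Gamma_S^\top\hat\Sigma_{SS}^{-1}\hat\Sigma_{Sj}. \tag{2.2}
$$
Let $r_j(S)$ be the rank of $\|c_j(S)\|$ among $j\notin S$. Rank one goes to the largest value, and ties are broken by index.

**Coordinate estimators.** Sort the observations with $\check U_i\in I$ by $\check U_i$. Pair the first with the second, the third with the fourth, and so on. Call a weight vector admissible if its entries are bounded by $2MK$, sum to zero within each pair, and vanish outside the pairs. For each $j$, let $(w_{ij})_{i\le N}$ be the admissible vector of smallest norm such that
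$$
\Big|\frac1N\sum_{i=1}^N\{w_{ij}V_{ik}-1(k=j)\,\omega(\check U_i)\check\eta'(\check U_i)\}1(\check U_i\le t)\Big|\le\tau:=\sqrt{\frac{\log p}{n_0}} \tag{2.3}
$$
for all coordinates $k$ of $V$ and all real $t$. Set
$$
\tilde\alpha_j=\check\alpha_j+\frac1{N\hat J}\sum_{i=1}^Nw_{ij}(Y_i-\check m_i),\qquad
\hat J=\frac1N\sum_{i=1}^N\omega(\check U_i)\check\eta'(\check U_i)^2 .
$$

**Targeted search.** Choose an integer $R\ge2$, and let $t_r=9MK^3\sqrt{\log r/n}$.

1. Start from $S=\emptyset$.
2. Add to $S$ every $j$ with $r_j(S)\le R$ and $|\tilde\alpha_j|>t_R$. Recompute the ranks and repeat until nothing is added. Call the result $\hat S$.
3. For $j\notin\hat S$, let $r_j=r_j(\hat S)$ and $\bar\alpha_j=\tilde\alpha_j1(r_j>R,\ |\tilde\alpha_j|>t_{r_j})$.

The estimator is $\hat\theta=\hat\theta(\hat S;\bar\alpha)$. It depends on the target $\Gamma$. If any step is undefined, we return zero.

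### 2.1 Theoretical results

Define
$$
L=\begin{pmatrix}Z-E(Z\mid U)\\ \eta'(U)\{X_j-E(X_j\mid U)\}_{j\in\mathcal A}\end{pmatrix},\qquad \Sigma^\star=E(LL^\top).
$$
Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm, and let $1\le\Lambda\le p$. Denote by $\mathcal P_n$ the class of distributions (1.1) that satisfy the following conditions.

- **(C1)** $\theta\in\Theta$ and $\eta\in\mathcal H$. Given $(X_0,V)$, the error has mean zero, constant variance $\sigma^2\ge1/K$, and moment generating function at most $e^{K^2t^2/2}$.
- **(C2)** $\|X_0\|_{\psi_2}\le K$, and $\|v^\top V\|_{\psi_2}\le K\|v\|$ whenever $\|v\|_0\le s$. Also $\lambda_{\max}\{E(VV^\top)\}\le K\Lambda$.
- **(C3)** Given $V$, the variable $X_0$ has an absolutely continuous density $f(\cdot\mid V)$. Its score $\rho=f'(X_0\mid V)/f(X_0\mid V)$ satisfies $E\rho^4\le K$.
- **(C4)** $E|m_{\vartheta,\phi}-m|\ge\|\vartheta-\theta\|/K$ for all $(\vartheta,\phi)\in\Theta\times\mathcal H$.
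- **(C5)** $E\{\omega(U)\eta'(U)^2\}\ge1/K$. If $\|a\|_0\le s$ and $\|a-\alpha\|\le1/K$, then almost surely on $\{U_a\in I\}$,
$$E(|v^\top V-t|\mid U_a)\ge\|v\|/K\quad\text{for all }v\in\mathbb R^{q+p},\ t\in\mathbb R.$$
- **(C6)** $|\alpha_j|\ge l_n$ for all $j\in\mathcal A$.

Condition (C3) replaces the customary smoothness assumptions on $E(V\mid U_a)$ and the lower bound on the density of the index. It concerns $X_0$ only, so the other covariates may be discrete. Condition (C4) is global identification. It is needed because we construct an estimator, instead of showing that a good local minimizer exists.

Condition (C5) says that on one interval the link is not flat and the covariates are not collinear. Together with (C2), it keeps the eigenvalues of $\Sigma^\star$ bounded away from zero and infinity. We assume neither elliptical symmetry nor sparsity of a precision matrix. These conditions are not nested with those of Cui, Guo and Zhang (2024), who allow errors with finitely many moments but require bounded $X$.

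Let $\mathcal F$ be the $\sigma$-field generated by the pilot sample and all covariates. The first result needs no minimum signal.

**Proposition 1.** *Assume (C1)–(C5) and $s\log p=o(\sqrt n)$. There is an event in $\mathcal F$, of probability tending to one uniformly, on which all the weights exist, $\hat J\ge1/(2K)$, and*
$$
\max_{j\le p}\Big|\tilde\alpha_j-\alpha_j-\frac1{N\hat J}\sum_{i=1}^Nw_{ij}\epsilon_i\Big|\le C\delta^2=o(n^{-1/2}).
$$
*On this event, for large $n$,*
$$
P(|\tilde\alpha_j-\alpha_j|>t_r\mid\mathcal F)\le2r^{-2}\qquad\text{for all }j\le p,\ r\ge2. \tag{2.4}
$$

**Theorem 1.** *Suppose that*
$$
s\log p=o(\sqrt n),\qquad s^2\Lambda\log R=o(R),\qquad l_n>2t_R. \tag{2.5}
$$
*Then, uniformly over $\mathcal P_n$ and over $\Gamma$ with $\|\Gamma\|\le 1$,*
$$
\sqrt n\,\Gamma^\top(\hat\theta-\theta)=\Gamma_{\mathcal A}^\top\Sigma^{\star-1}\frac1{\sqrt n}\sum_{i=1}^nL_i\epsilon_i+o_p(1), \tag{2.6}
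$$
$$
\Gamma_{\hat S}^\top\hat\Sigma_{\hat S\hat S}^{-1}\Gamma_{\hat S}=\Gamma_{\mathcal A}^\top\Sigma^{\star-1}\Gamma_{\mathcal A}+o_p(1). \tag{2.7}
$$

The right side of (2.6) is the expansion of the profile least squares estimator that knows $\mathcal A$. The loadings in $\Gamma$ may be dense, and $\hat S$ may miss every active covariate. Taking $R=\lfloor\exp\{nl_n^2/(27MK^3)^2\}\rfloor$ shows that the last two requirements in (2.5) hold under (1.2) with $C=4(27MK^3)^2$.

## 3 Hypothesis testing

### 3.1 Testing the parametric component

To test $H_0:\beta=0$, take $\Gamma=(I_q,0)^\top$. Write $\hat\beta=\Gamma^\top\hat\theta$, let $\hat\Phi$ be the left side of (2.7), and let $\Phi=\Gamma_{\mathcal A}^\top\Sigma^{\star-1}\Gamma_{\mathcal A}$. With $\hat\sigma^2=N^{-1}\sum_{i\le N}(Y_i-\check m_i)^2$, define
$$
T_n=N\hat\beta^\top\hat\Phi^{-1}\hat\beta/\hat\sigma^2 .
$$
This is an $F$-type statistic, because its numerator is the increase in (2.1) at $(\hat S,\bar\alpha)$ when $\beta=0$ is imposed. The oracle noncentrality parameter is $\nu=n\beta^\top\Phi^{-1}\beta/\sigma^2$.

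**Theorem 2.** *Under (2.5), for every fixed $b<\infty$,*
$$
\sup_{P\in\mathcal P_n:\ \sqrt n\|\beta\|\le b}\ \sup_x\big|P(T_n\le x)-P\{\chi_q^2(\nu)\le x\}\big|\to0 .
$$

The limit is that of Theorem 2 in Cui, Guo and Zhang (2024), now obtained under the signal condition (1.2).

### 3.2 The necessary signal strength

Fix $\gamma\in(0,1)$, and let $x_\gamma$ be the upper $\gamma$-quantile of $\chi_q^2$. Call a sequence of tests $\varphi_n$ an *oracle test* if
$$
\limsup_n\sup_{P\in\mathcal P_n:\,\beta=0}E_P\varphi_n\le\gamma
$$
and, for every fixed $b$,
$$
\liminf_n\inf_{P\in\mathcal P_n:\,0<\sqrt n\|\beta\|\le b}\big[E_P\varphi_n-P\{\chi_q^2(\nu)>x_\gamma\}\big]\ge0 .
$$
The tests may depend on all the quantities that define $\mathcal P_n$.

**Theorem 3.** *Let $s\log p\le n$, and let $K$ be sufficiently large given $(q,M,\omega)$. There is an absolute constant $c>0$ such that no oracle test exists, at any level, if one of the following holds along a subsequence:*

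*(a) $nl_n^2$ is bounded;*

*(b) $nl_n^2\le c\log(s\Lambda)$;*

*(c) $nl_n^2\le c\log p$, and $s\log p/\sqrt n$ is bounded away from zero.*

*This remains true for the subclass with identity link and Gaussian covariates and errors.*

In the regime of part (c), ordinary selection matches the lower bound.

**Theorem 4.** *Suppose that $s\le n^{1/5}$ and $\liminf s\log p/\sqrt n>0$. There is a constant $C$ such that an oracle test exists whenever $nl_n^2\ge C\log p$.*

Theorems 2–4 combine as follows.

**Corollary 1.** *Let $K$ be as in Theorem 3. There are constants $0<c<C$ for which the following table holds.*

| Regime | An oracle test exists if | None exists if |
|---|---|---|
| $s\log p=o(\sqrt n)$ | $nl_n^2\to\infty$ and $nl_n^2\ge C\log(s\Lambda)$ | $nl_n^2\not\to\infty$ or $nl_n^2\le c\log(s\Lambda)$ |
| $\sqrt n\lesssim s\log p\le n$, $s\le n^{1/5}$ | $nl_n^2\ge C\log p$ | $nl_n^2\le c\log p$ |

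*In particular, if $s$ and $\Lambda$ are bounded and $\log p=o(\sqrt n)$, an oracle test exists if and only if $\sqrt n\,l_n\to\infty$.*

### 3.3 Practical implementation issues

The procedure uses the bounds $s,M,K$, the weight $\omega$ and the list length $R$. When $\Lambda$ is bounded and $s\log p=o(\sqrt n)$, the choice $R=n$ works for signals above a multiple of $\sqrt{\log n/n}$.

Given the pilot, the computation consists of $p$ convex quadratic programs and, with probability tending to one, at most $s+1$ rounds of linear algebra. The pilot itself is an exhaustive search, and we do not claim that it runs in polynomial time. It can be replaced by any estimator in $\Theta\times\mathcal H$ that is computed from the pilot sample and satisfies Lemma A.2.

## 4 Examples

**Example 1 (Gaussian designs).** Let $(X_0,V)$ be centered Gaussian, with smallest eigenvalue bounded below and $s$-sparse eigenvalues bounded above. Fix a link $\eta\in\mathcal H$ that is not constant on $I$. Then (C3)–(C5) hold for large $K$.

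Indeed, $\rho$ is Gaussian with bounded variance, which gives (C3). Condition (C5) follows from
$$\operatorname{Var}(v^\top V\mid U_a)=\min_t\operatorname{Var}(v^\top V-tU_a)\ge c\|v\|^2.$$
For (C4), write $\vartheta=(b^\top,a^\top)^\top$. Conditioning on $(X_0,X)$ gives the lower bound $c\|b-\beta\|$. Conditioning on $(U_a,Z)$ gives the lower bound
$$\tfrac12E|\eta(G+\upsilon\xi_1)-\eta(G+\upsilon\xi_2)|.$$
Here $\upsilon^2=\operatorname{Var}(U\mid U_a,Z)\ge c\|a-\alpha\|^2$, and $G\sim N(0,\operatorname{Var}U-\upsilon^2)$ and $\xi_1,\xi_2\sim N(0,1)$ are independent. Divided by $\upsilon$, this bound extends to a positive continuous function of $(\upsilon,\operatorname{Var}U)$ on a compact set. This proves (C4).

**Example 2 (size of the gain).** Let $\eta(t)=t$ and $Z=v^\top X+\kappa\xi$, where $\|v\|=1$, $\kappa>0$ is fixed, and $(X_0,X,\xi)$ is standard normal. Adjusting for all covariates gives the noncentrality $n\beta^2\kappa^2/\sigma^2$. The oracle value is
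$$n\beta^2\Big(\kappa^2+\sum_{j\notin\mathcal A}v_j^2\Big)\Big/\sigma^2,$$
which is larger by a factor of up to $1+\kappa^{-2}$.

Take $s$ fixed and $\log p=n^{2/5}$. Selection requires signals of order $n^{-3/10}$, whereas $T_n$ has the oracle power at $l_n=n^{-1/2}\log\log n$. At that strength, by Lemma A.4, even the hypothesis $\alpha=0$ cannot be tested with nontrivial worst-case power over $\mathcal P_n$.

## 5 Conclusions and discussions

Oracle inference for a prescribed target and recovery of the active set have different thresholds. When $s\log p=o(\sqrt n)$, the former is governed by the sparsity and the largest eigenvalue of the design, and not by the dimension. The usual condition $l_n\gtrsim\sqrt{\log p/n}$ becomes unavoidable once $s\log p$ reaches the order $\sqrt n$.

Our thresholds are sharp in order, but we have not found their best constants. Sufficiency in the second regime of Corollary 1 is proved only for $s\le n^{1/5}$. A fast pilot for general links and designs, and a data-driven choice of $R$, would be useful in applications.

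## Appendix: Technical Proofs

Uniformity is obtained by arguing along an arbitrary sequence of distributions and targets. We write "whp" for "with probability tending to one". The constants $c,C$ depend only on $(q,d,M,K,\omega)$. Population norms are written $\|\cdot\|_{L^k}$, and $\|\cdot\|_N$, $\|\cdot\|_{n_0}$, $\|\cdot\|_n$ are empirical root mean squares. Until the end of the proof of Theorem 2 we assume $s\log p=o(\sqrt n)$, and $p\ge n$ serves only as an upper bound on the number of covariates.

A vector is called *sparse* if it has at most $2s+q$ nonzero entries. By (C2), $\|v^\top V\|_{\psi_2}\le C\|v\|$ for sparse $v$. We use the following standard consequence of Bernstein's inequality and a net argument (Vershynin, 2018, Chapters 2 and 4). Let $W_1,\dots,W_k$, with $k\ge n_0$, be i.i.d. vectors in $\mathbb R^{q+p}$ whose sparse unit projections have bounded $\psi_2$-norm. Then whp, for all sparse unit $u,v$,
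$$
\Big|u^\top\Big\{\frac1k\sum_{i=1}^kW_iW_i^\top-E(W_1W_1^\top)\Big\}v\Big|\le C\delta. \tag{A.1}
$$

**Lemma A.1.** *Let $\|a\|_0\le s$ and $\|a\|\le M$. Let $\xi,\zeta$ be functions of $V$ with $\psi_2$-norm at most one. Let $\phi\in C^1$, with $\phi$ and $\phi'$ of at most linear growth. Then:*

*(i) $E\phi'(U_a)=-E\{\phi(U_a)\rho\}$;*

*(ii) $|E\{\phi'(U_a)\operatorname{Cov}(\xi,\zeta\mid U_a)\}|\le C\|\phi(U_a)\|_{L^2}$;*

*(iii) $\|E(\xi\mid U_a)-E(\xi\mid\lfloor U_a/h\rfloor)\|_{L^2}^2\le Ch\log(1/h)$ for $0<h\le1/2$;*

*(iv) $\|E(\xi\mid U_a)-E(\xi\mid U)\|_{L^2}\to0$ uniformly as $\|a-\alpha\|\to0$.*

*Proof.* Write $\mu_y(u)=E(y\mid U_a=u)$. For a square integrable function $y$ of $V$, put $G_y(u)=E\{yf(u-a^\top X\mid V)\}$. Then $F=G_1$ is the density of $U_a$, and $G_y=F\mu_y$. By Fubini's theorem, $G_y$ is absolutely continuous with $G_y'=F\mu_{y\rho}$. Integration by parts gives (i).

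For (ii), let $H_\varepsilon=G_{\xi\zeta}-G_\xi G_\zeta/(F+\varepsilon)$. Then $|H_\varepsilon|\le F(|\mu_{\xi\zeta}|+|\mu_\xi\mu_\zeta|)$, and
$$
|H_\varepsilon'|\le F\big(|\mu_{\xi\zeta\rho}|+|\mu_{\xi\rho}\mu_\zeta|+|\mu_\xi\mu_{\zeta\rho}|+|\mu_\xi\mu_\zeta\mu_\rho|\big).
$$
The bracket has bounded $L^2$-norm by the inequalities of Jensen and Hölder. Hence $|\int\phi'H_\varepsilon|=|\int\phi H_\varepsilon'|\le C\|\phi(U_a)\|_{L^2}$. Let $\varepsilon\to0$ and use dominated convergence.

For (iii), suppose first that $|\xi|\le b$. Let a bar denote Lebesgue averaging over each bin, so that the conditional mean given the bin is $\mu^B=\bar G_\xi/\bar F$. Since $\int|G_y-\bar G_y|\le h\int|G_y'|\le hE|y\rho|$,
$$
\int|\mu_\xi-\mu^B|F\le\int|G_\xi-\bar G_\xi|+b\int|F-\bar F|\le Cbh.
$$
The squared $L^2$-distance is therefore at most $Cb^2h$. For general $\xi$, truncate at $b^2=2\log(1/h)$. The discarded part has second moment at most $Ch$.

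For (iv), let $\varepsilon=\|a-\alpha\|$, $h=\varepsilon^{1/2}$, $B_1=\lfloor U_a/h\rfloor$ and $B_2=\lfloor U/h\rfloor$. Markov's inequality and the bound $\int|F-\bar F|\le Ch$, applied to the density of $U$, give
$$
P(B_1\ne B_2)\le P(|U_a-U|>\varepsilon^{3/4})+P\{\operatorname{dist}(U,h\mathbb Z)\le\varepsilon^{3/4}\}\le C\varepsilon^{1/4}.
$$
If $|\xi|\le b$, comparing numerators and denominators bin by bin, as above, yields $E|E(\xi\mid B_1)-E(\xi\mid B_2)|\le6bP(B_1\ne B_2)$. Truncation and two applications of (iii) finish the proof. ∎

Put $g=\eta-\check\eta$.

**Lemma A.2.** *Whp, $\|\check\theta-\theta\|\le C\delta$, $\|g(\check U)\|_{L^2}\le C\delta$ and $\|g'(\check U)\|_{L^4}\le C\delta^{1/4}$. The norms integrate over a new observation.*

*Proof.* On a unit interval, functions that are bounded together with two derivatives have uniform $\varepsilon$-entropy $O(\varepsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Applying this on each unit interval, after subtracting the value at an endpoint, gives
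$$
\log|\mathcal H_n|\le Cn^{1/5}\log n,\qquad \log|\mathcal N_S|\le C(s+n^{1/5})\log n. \tag{A.2}
$$
The whole net thus has log-cardinality at most $Cn_0\delta^2$.

Whp all $|U_i|\le\log n$, and a fixed $m^*\in\mathcal N_{\mathcal A}$ satisfies $\|m^*-m\|_{n_0}\le2n^{-2/5}\le2\delta$. The definition of $\check m$ and a sub-Gaussian union bound give, whp,
$$
\|\check m-m\|_{n_0}^2\le\|m^*-m\|_{n_0}^2+C\delta\|\check m-m^*\|_{n_0}.
$$
So $\|\check m-m\|_{n_0}\le C\delta$. The variables $|m_{\vartheta,\phi}-m|$ have bounded $\psi_2$-norm, so a second union bound gives $E|\check m-m|\le C\delta$. Now (C4) gives the first claim, and (A.1) gives $\|g(U)\|_{n_0}\le C\delta$.

For each $\phi\in\mathcal H_n$, the variable $(\eta-\phi)^2(U)1(|U|\le\log n)$ lies in $[0,C\log^2n]$. By the multiplicative Chernoff bound, whp its expectation is at most twice its sample mean plus $Cn^{1/5}\log^3n/n_0$, simultaneously in $\phi$. The contribution of $|U|>\log n$ is $o(1/n)$. Hence $\|g(U)\|_{L^2}\le C\delta$, and the second claim follows because $g$ is Lipschitz.

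Finally, Lemma A.1(i) applied to $gg'$ gives $Eg'^2=-E\{g(g''+g'\rho)\}\le C\delta$, with all functions evaluated at $\check U$. Since $g'$ is bounded, the third claim follows. ∎

From now on we condition on a pilot that satisfies Lemma A.2. Let $\Delta=\alpha-\check\alpha$ and $\zeta=\Delta^\top X$. Taylor's formula gives a remainder $e$ with $|e|\le M\zeta^2$ such that
$$
Y-\check m=g(\check U)+\eta'(\check U)\zeta+(\beta-\check\beta)^\top Z+e+\epsilon, \tag{A.3}
$$
$$
Y^*=\theta^\top D+g(\check U)+g'(\check U)\zeta+e+\epsilon. \tag{A.4}
$$
Let $\tilde D=D-E(D\mid B)$ and $\Sigma=E(\tilde D\tilde D^\top)$. Let $\hat\theta^O=\hat\theta(\mathcal A;0)$ be the oracle fit.

**Lemma A.3.**

*(i) $\lambda_{\max}(\Sigma)\le C\Lambda$, and whp $|u^\top(\hat\Sigma-\Sigma)v|\le C\delta$ for all sparse unit $u,v$.*

*(ii) $\|\hat\Sigma_{\mathcal{AA}}-\Sigma^\star\|=o_p(1)$.*

*(iii) $\|\hat\theta^O-\theta\|=O_p(\sqrt{s/n})$, and (2.6) holds with $\hat\theta^O$ in place of $\hat\theta$.*

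*Proof.* (i) The eigenvalue bound follows from $E(v^\top\tilde D)^2\le E(v^\top D)^2$ and (C2).

Sparse unit projections of $\tilde D$ have bounded $\psi_2$-norm. Whp each occupied bin meets $[-\log n,\log n]$ and has probability at least $n^{-2}$. Then $\Pi$ has rank at most $3\sqrt n\log n$.

Condition on such bin labels. The $\tilde D_i$ are independent and centered, and $E[\exp\{(v^\top\tilde D_i)^2/C\}\mid B_i]\le2n^2$ for sparse unit $v$. By Jensen's inequality, their conditional $\psi_2$-norms are at most $C\sqrt{\log n}$. The same bound then holds for $x^\top\tilde{\mathbf D}v$ with $x$ a unit vector. Taking nets over sparse $v$ and over $x$ in the range of $\Pi$ gives, whp,
$$
\sup_{v\text{ sparse},\,\|v\|=1}\|\Pi\tilde{\mathbf D}v\|_N^2\le\frac{C\log n}{n}(\sqrt n\log n+s\log p)\le Cn^{-1/2}\log^2n. \tag{A.5}
$$
Since $\hat\Sigma=N^{-1}\tilde{\mathbf D}^\top(I_N-\Pi)\tilde{\mathbf D}$ and $\delta\ge n^{-3/8}$, (A.1) and (A.5) prove (i).

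(ii) For a sparse unit $v$, write $v^\top D=v_1^\top Z+\check\eta'(\check U)v_2^\top X$. The function $\check\eta'$ varies by at most $Mn^{-1/2}$ on a bin. So Lemma A.1(iii) gives
$$
\|E(v^\top D\mid\check U)-E(v^\top D\mid B)\|_{L^2}\le Cn^{-1/4}\log n. \tag{A.6}
$$
Also $\|\check\eta'(\check U)-\eta'(U)\|_{L^4}\to0$ by Lemma A.2. Together with Lemma A.1(iv), this yields
$$
\sup_{\|v\|=1}\|v^\top(\tilde D_{\mathcal A}-L)\|_{L^2}\to0. \tag{A.7}
$$
Now (ii) follows from (i).

(iii) Put $\mathbf G=(I_N-\Pi)\tilde{\mathbf D}_{\mathcal A}$, so that $\|\mathbf G\|\le C\sqrt N$ whp. We first show that $\|N^{-1}\mathbf G^\top y\|=o_p(n^{-1/2})$ when $y$ is the vector of any of the three bias terms in (A.4).

For $e$, we have $\|e\|_N=O_p(\delta^2)$. For $g$, Taylor's formula within bins gives
$$\|(I_N-\Pi)g\|_N\le n^{-1/2}\|g'\|_N+M/n=o_p(n^{-1/2}).$$

For $g'\zeta$, note that $\|g'\zeta\|_{L^2}\le C\delta^{5/4}$. By (A.5), replacing $\mathbf G$ by $\tilde{\mathbf D}_{\mathcal A}$ costs $O_p(n^{-1/4}\delta^{5/4}\log n)=o_p(n^{-1/2})$. The average $N^{-1}\sum_i\tilde D_{i,\mathcal A}\,g'(\check U_i)\zeta_i$ has total variance at most $Cs\delta^2/n=o(1/n)$. By (A.6), its mean in a unit direction $v$ differs by $o(n^{-1/2})$ from
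$$
E\{g'\operatorname{Cov}(v_1^\top Z,\zeta\mid\check U)\}+E\{g'\check\eta'\operatorname{Cov}(v_2^\top X,\zeta\mid\check U)\}.
$$
Write $g'\check\eta'=(g\check\eta')'-g\check\eta''$ and recall that $\|\zeta\|_{\psi_2}\le C\delta$. Lemma A.1(ii) bounds the display by $C\delta\|g(\check U)\|_{L^2}\le C\delta^2=o(n^{-1/2})$, uniformly in $v$.

Consequently, in Euclidean norm,
$$
\hat\theta^O_{\mathcal A}-\theta_{\mathcal A}=\hat\Sigma_{\mathcal{AA}}^{-1}N^{-1}\mathbf G^\top\epsilon+o_p(n^{-1/2}).
$$
The leading term has conditional covariance $\sigma^2\hat\Sigma_{\mathcal{AA}}^{-1}/N$, which gives the rate.

For each column $v$ of $\Gamma_{\mathcal A}$, part (ii), (A.5) and (A.7) give
$$\|\mathbf G\hat\Sigma_{\mathcal{AA}}^{-1}v-\mathbf L\Sigma^{\star-1}v\|_N=o_p(1),$$
where $\mathbf L$ has rows $L_i^\top$. Computing the variance given $\mathcal F$ yields (2.6) with $N$ in place of $n$. Passing from $N$ to $n$ adds a term of variance $O(n_0/n)$. ∎

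**Proof of Proposition 1.**

*Step 1: Population weights.* In $L^1$ restricted to $\{\check U\in I\}$, consider the subspace of functions $y=\phi_0(\check U)+\phi(\check U)^\top V$ with $\phi_0$ and $\phi$ bounded and measurable. By (C5), the linear functional $y\mapsto E\{(\omega\check\eta'\phi_j)(\check U)\}$ is well defined and has norm at most $MK$. The Hahn–Banach theorem provides a function $w^0$ of the covariates that vanishes off $\{\check U\in I\}$ and satisfies
$$
|w^0|\le MK,\qquad E(w^0\mid\check U)=0,\qquad E(w^0V_k\mid\check U)=1(k=j)(\omega\check\eta')(\check U).
$$

*Step 2: Feasibility.* For each pair $(i,i')$, try the weights $w_{ij}=-w_{i'j}=w_i^0-w_{i'}^0$. Given all the $\check U_i$, the contributions $\xi_{ii'}$ of the pairs to the sum in (2.3) are independent and centered. They satisfy $\xi_{ii'}^2\le C(1+V_{ik}^2+V_{i'k}^2)$. The at most one unpaired observation in $I$ contributes at most $M$.

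For independent centered square integrable variables, Theorem 2.1 of Bercu and Touati (2008) states that
$$
P\Big\{\Big|\sum\xi\Big|\ge x,\ \sum(\xi^2+E\xi^2)\le y\Big\}\le2e^{-x^2/(2y)}.
$$
By Bernstein's inequality, $\max_k\sum_i\{V_{ik}^2+E(V_{ik}^2\mid\check U_i)\}\le Cn$ whp. The probability that this holds and a given constraint fails is at most $2\exp\{-c(n/n_0)\log p\}$. There are at most $p(p+q)(N+1)$ distinct constraints over all $j$, and $n/n_0\to\infty$. So whp all the programs are feasible.

*Step 3: Bias.* We average the terms of (A.3) against any feasible weights.

- The pairs span disjoint subintervals of $I$, so $g$ contributes $O(1/n)$.
- By (A.1), $e$ contributes $O(\delta^2)$.
- By (2.3), the term in $Z$ contributes $O(\tau\delta)$.

For the remaining term, let $u_1=\sup I$. For $u\in I$ we have $\eta'(u)=\eta'(u_1)-\int_I\eta''(t)1(u\le t)\,dt$. Hence (2.3) implies
$$
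\frac1N\sum_iw_{ij}\eta'(\check U_i)\zeta_i=\Delta_j\frac1N\sum_i(\omega\check\eta'\eta')(\check U_i)+O(\tau\|\Delta\|_1),
$$
and $\tau\|\Delta\|_1\le C\tau\sqrt s\,\delta\le C\delta^2$.

By Lemma A.1(i), $E(\omega\check\eta'g')=-E[g\{(\omega\check\eta')'+\omega\check\eta'\rho\}]=O(\delta)$. So whp the coefficient of $\Delta_j$ equals $\hat J+O(\delta)$. Also $\hat J\ge1/(2K)$ whp, by (C5) and Lemma A.2. Since $|\Delta_j|\le C\delta$, the expansion follows.

All the events used lie in $\mathcal F$ and are common to all $j$. The weights are $\mathcal F$-measurable and satisfy $|w_{ij}/\hat J|\le4MK^2$. By (C1), the noise term exceeds $8MK^3\sqrt{\log r/N}$ in absolute value with conditional probability at most $2r^{-2}$. This gives (2.4). ∎

**Proof of Theorem 1.** We work on the events of Proposition 1 and Lemma A.3(i), and on $\{\lambda_{\min}(\hat\Sigma_{\mathcal{AA}})\ge c\}$. These events lie in $\mathcal F$.

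*Step 1: The search follows an error-free path.* Define $S_0=\emptyset$ and
$$
S_{k+1}=S_k\cup\{j\in\mathcal A\setminus S_k:\ r_j(S_k)\le R\}.
$$
This sequence stabilizes at some $S^\circ\subset\mathcal A$ after at most $s$ enlargements. The set $\mathcal E=\bigcup_k\{j\notin S_k:r_j(S_k)\le R\}$ therefore has at most $(s+1)R$ elements.

The set $\mathcal E$ and the ranks $r_j=r_j(S^\circ)$ are $\mathcal F$-measurable. By (2.4), except with conditional probability at most $2(s+2)/R\to0$,
$$
|\tilde\alpha_j-\alpha_j|\le t_R\ \ (j\in\mathcal E),\qquad |\tilde\alpha_j-\alpha_j|\le t_{r_j}\ \ (j\notin S^\circ,\ r_j>R).
$$
Since $l_n>2t_R$, an index in $\mathcal E$ then passes the threshold exactly when it is active. By induction the search visits $S_0,S_1,\dots$, and $\hat S=S^\circ$.

Let $\mathcal O=\mathcal A\setminus S^\circ$ be the set of omitted active indices. We have shown that $\bar\alpha_j=0$ for $j\notin\mathcal A$, and that
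$$
r_j>R,\qquad|\bar\alpha_j-\alpha_j|\le2t_{r_j}\qquad(j\in\mathcal O). \tag{A.8}
$$

*Step 2: Influence decays with rank.* Let $Q$ be $\hat\Sigma_{S^\circ S^\circ}^{-1}\Gamma_{S^\circ}$ padded with zero rows. Its columns are sparse and have bounded norm. With $c_j=c_j(S^\circ)$, the vector $c_j^\top$ is row $j$ of
$$
(\Gamma-\Sigma Q)-(\hat\Sigma-\Sigma)Q.
$$
The first matrix has squared Frobenius norm at most $C+2\lambda_{\max}(\Sigma)\operatorname{tr}(Q^\top\Sigma Q)\le C\Lambda$.

By Lemma A.3(i), any $s$ rows of the second matrix have Frobenius norm at most $C\delta$. So fewer than $s$ of its rows have norm above $C\delta/\sqrt s$. If $r>R\ge2s$, at least $r/2$ of the $r$ leading indices are not among these exceptions. Therefore
$$
\|c_j\|\le C\big(\sqrt{\Lambda/r_j}+\delta/\sqrt s\big)\qquad(r_j>R). \tag{A.9}
$$
In particular, $\sum_{j\in\mathcal O}\|c_j\|^2\le C(s\Lambda/R+\delta^2)=o(1/s)$.

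*Step 3: Comparison with the oracle.* The oracle fit solves (2.1) for $S=S^\circ$ when the other coordinates are frozen at its own values $\hat\alpha_j^O$. By (2.2),
$$
\Gamma^\top(\hat\theta-\hat\theta^O)=\sum_{j\in\mathcal O}c_j(\bar\alpha_j-\alpha_j)+\sum_{j\in\mathcal O}c_j(\alpha_j-\hat\alpha_j^O).
$$
By (A.8), (A.9) and $r_j\le p$, the first sum has norm at most
$$
Cs\sqrt{\frac{\Lambda\log R}{nR}}+C\delta\sqrt{\frac{s\log p}n}=o(n^{-1/2}).
$$
By the Cauchy–Schwarz inequality, the second sum is $o(s^{-1/2})\,O_p(\sqrt{s/n})=o_p(n^{-1/2})$. Lemma A.3(iii) now gives (2.6).

Finally, let $\mathbf C$ have rows $c_j^\top$, $j\in\mathcal O$, and let $\mathbf W$ be the Schur complement of $\hat\Sigma_{S^\circ S^\circ}$ in $\hat\Sigma_{\mathcal{AA}}$. Block inversion gives
$$
\Gamma_{\mathcal A}^\top\hat\Sigma_{\mathcal{AA}}^{-1}\Gamma_{\mathcal A}-\Gamma_{S^\circ}^\top\hat\Sigma_{S^\circ S^\circ}^{-1}\Gamma_{S^\circ}=\mathbf C^\top\mathbf W^{-1}\mathbf C=o(1).
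$$
With Lemma A.3(ii), this proves (2.7). ∎

**Proof of Theorem 2.** The summands in (2.6) have bounded fourth moments. Their covariance is $\sigma^2\Phi$, whose eigenvalues are bounded away from zero and infinity. By Lyapunov's theorem, $\sigma^{-1}\Phi^{-1/2}\sqrt n(\hat\beta-\beta)$ converges to $N(0,I_q)$.

Moreover, $\hat\Phi-\Phi=o_p(1)$ by (2.7), and $\hat\sigma^2-\sigma^2=o_p(1)$ by Lemma A.2. Pass to subsequences along which $\sigma^{-1}\Phi^{-1/2}\sqrt n\beta$ converges, and apply the theorems of Slutsky and Pólya. ∎

The next lemma is a standard second moment computation; compare Ingster, Tsybakov and Verzelen (2010).

**Lemma A.4.** *Under $Q$, let $W\sim N(0,\Omega)$ and $\xi\sim N(0,I_{sk})$ be independent. Let $S$ contain one uniformly chosen index from each of $s$ blocks of size $k$. Under $P_S$, let $(W,\xi)$ be jointly Gaussian with the same marginals and $\operatorname{Cov}(W,\xi_j)=v1(j\in S)$. Put $\varepsilon=v^\top\Omega^{-1}v$. If $s\varepsilon\le1/2$ and $se^{2n\varepsilon}/k\to0$, then the total variation distance between $E_SP_S^n$ and $Q^n$ tends to zero.*

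*Proof.* Mehler's expansion of the likelihood ratios gives $\int dP_S\,dP_{S'}/dQ=(1-\varepsilon|S\cap S'|)^{-1}$. One plus the $\chi^2$-divergence of the mixture from $Q^n$ is therefore at most
$$Ee^{2n\varepsilon|S\cap S'|}\le(1+e^{2n\varepsilon}/k)^s\to1.\qquad∎$$

**Proof of Theorem 3.** Take $\eta(t)=t$ and Gaussian errors, with variance one unless stated otherwise. Let $X_0$, $Z_2,\dots,Z_q$ and all unused $X_j$ be independent standard normal variables, and let $\beta_2=\dots=\beta_q=0$. We write $Y$, $Z$, $\beta$ for $Y-X_0$, $Z_1$, $\beta_1$.

All the designs below meet the eigenvalue bounds of Example 1 with absolute constants, so the models lie in $\mathcal P_n$ for large $K$. In each of them
$$\nu=n\beta^2\operatorname{Var}(Z\mid X_j,\ j\in\mathcal A)/\sigma^2.$$

Let $\mathsf N$ be the standard normal distribution function, and put $z=\mathsf N^{-1}(\gamma)$ and $\kappa=1/5$. Fix $b>0$ so large that $b/2-\sqrt{x_\gamma}>z+b/3$. If $\nu\ge b^2/4$, the oracle power is at least $\mathsf N(b/2-\sqrt{x_\gamma})$.

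By the Neyman–Pearson lemma, a level-$\gamma$ test of a standard Gaussian shift of length at most $b/3$ has power at most $\mathsf N(z+b/3)$. This bound is continuous and concave in the level, so it survives averaging over covariates. In Cases 1–3 it thus suffices to reduce the problem to such a shift, up to $o(1)$ in total variation, using alternatives with $\beta=b/\sqrt n$ and $\nu\ge b^2/4$.

After passing to a subsequence, one of the four cases below applies. Indeed, under (b) with $\Lambda<s^4$, or under (c) with $p<s^4$, we have $nl_n^2\le5c\log s$.

*Case 1: $nl_n^2$ is bounded.* This is the phenomenon described by Leeb and Pötscher (2005). Enlarge $b$ so that $b\ge\sqrt n\,l_n$. Let $Z=X_1+\kappa\xi_0$, with $(X_1,\xi_0)$ standard normal. Compare the null $(\alpha_1,\beta)=(b/\sqrt n,0)$ with the alternative $(0,b/\sqrt n)$. Given the covariates, this is a shift of length $\kappa b\|\xi_0\|_n$, which is below $b/3$ whp. Under the alternative, $\nu\ge b^2$.

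*Case 2: $s\to\infty$ and $nl_n^2\le5c\log s$.* Let $Z=s^{-1/2}\sum_{j\le s}X_j+\kappa\xi_0$, with $(X,\xi_0)$ standard normal. The coefficients of $Y$ on $(X_1,\dots,X_s,\xi_0)$ are $\alpha_j+\beta/\sqrt s$ and $\kappa\beta$.

Since $s=o(n)$, the Gram matrix of these regressors is at most $2nI_{s+1}$ whp. Given the covariates, the sufficient least squares statistic can then be simulated, by adding Gaussian noise, from independent variables
$$
y_j\sim N\{\sqrt{2n}(\alpha_j+\beta/\sqrt s),1\}\ \ (j\le s),\qquad y_0\sim N(\sqrt{2n}\,\kappa\beta,1).
$$
We hide the common shift $u=b\sqrt{2/s}$ by moment matching, a technique used for related problems by Cai and Low (2011) and Carpentier et al. (2021).

Put $\mu=\sqrt{2n}\,l_n+1$ and $k=\lfloor(\log s)/8\rfloor$. For small $c$ and large $s$, we have $u\le1$ and $k\ge2e(44\mu)^2$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $x_i=\mu(1+i/k)$. With $\delta_x$ denoting a point mass, define the signed measure
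$$\lambda=\sum_{i=0}^k\{\ell_i(u)-\ell_i(0)\}\delta_{x_i}.$$
On $[0,1]$,
$$
\sum_i|\ell_i'|\le\sum_i\frac{k(2\mu)^{k-1}}{(\mu/k)^k\,i!\,(k-i)!}\le22^k .
$$
So $\lambda$ has total variation at most $22^ku\to0$. Its total mass is zero, so its positive and negative parts $\lambda_\pm$ have a common mass $m_0\to0$.

The moments $M_r$ of $\delta_u-\delta_0-\lambda$ vanish for $r\le k$. For $r>k$ they satisfy $|M_r|\le2u(44\mu)^r$. Define the probability measures
$$
G_0=\frac{\delta_0+\lambda_+}{1+m_0},\qquad G_1=\frac{\delta_u+\lambda_-}{1+m_0}.
$$
The density of $G_0*N(0,1)$ is at least $(1+m_0)^{-1}$ times the standard normal density. A Hermite expansion therefore gives
$$
\chi^2\{G_1*N(0,1),\,G_0*N(0,1)\}\le\sum_{r>k}\frac{M_r^2}{r!}\le4u^22^{-k}=o(1/s).
$$

Under the null, draw $\sqrt{2n}\,\alpha_j$ independently from $G_0$ for $j\le s$. Under the alternative, draw $\sqrt{2n}\,\alpha_j+u$ from $G_1$. In both cases every nonzero coefficient is at least $l_n$, and $\|\alpha\|^2\le2s\mu^2/n\le1/2$.

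The two laws of $(y_1,\dots,y_s)$ differ by $o(1)$ in total variation. What remains is the shift $\sqrt2\kappa b<b/3$ in $y_0$. Since $m_0\to0$, we have $|\mathcal A|/s\to0$ in prior probability, so $\nu\ge b^2/4$ with prior probability tending to one.

*Case 3: $\Lambda\ge s^4$, $nl_n^2\to\infty$ and $nl_n^2\le2c\log\Lambda$.* Let $k=\lfloor\Lambda/s\rfloor$ and $\varrho=b/(s\sqrt n\,l_n)$. With $F,\xi_0,\xi_1,\dots$ independent standard normal, put
$$
Z=F+\kappa\xi_0,\qquad X_j=\xi_j+\varrho F\quad(j\le sk).
$$
The covariance of $V$ has eigenvalues in $[\kappa^2,3\Lambda]$. Its $s$-sparse eigenvalues are at most $3$, because $s\varrho^2\to0$. Reveal $F$ and all the $\xi_j$ to the statistician.

Under the null, take $\alpha_j=l_n1(j\in S)$ with $S$ as in Lemma A.4, and $\sigma^2=1-sl_n^2$. Then
$$Y-bF/\sqrt n=l_n\sum_{j\in S}\xi_j+\epsilon.$$
The lemma applies to this variable with $\varepsilon=l_n^2$, since $s\varepsilon\le2c$ and $se^{2n\varepsilon}/k\le2\Lambda^{4c-1/2}\to0$. The null mixture is thus within $o(1)$ of the law in which $Y-bF/\sqrt n$ is standard normal and independent of everything else.

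The alternative $\alpha=0$, $\beta=b/\sqrt n$ differs from that law by a shift of length $\kappa b\|\xi_0\|_n$. It has $\nu\ge b^2$.

*Case 4: (c) holds and $p\ge s^4$.* We adapt the construction of Cai and Guo (2017). Put
$$a=\sqrt{c\log p/n}\ge l_n,\qquad \beta_*=\min(sa^2,n^{-1/2}),\qquad a_1=\beta_*/(sa)\le a.$$
Let $X$ be standard normal, and draw $S$ as in Lemma A.4 with $k=\lfloor p/s\rfloor$. Under the null, let
$$
Y=a\sum_{j\in S}X_j+\epsilon,\qquad Z=a_1\sum_{j\in S}X_j+\xi_0,
$$
where the independent Gaussian noises are scaled so that $Y$ and $Z$ have variance one. Their covariance is $\beta_*$.

Apply Lemma A.4 to $W=(Y,Z)$. Here $\varepsilon\le4a^2$, so $s\varepsilon\le4c$ and $se^{2n\varepsilon}/k\le2p^{8c-1/2}\to0$. The law $Q$ is the model with $\alpha=0$ and $\beta=\beta_*$. Every test of asymptotic level $\gamma$ thus has power at most $\gamma+o(1)$ under $Q$. But $\nu\ge n\beta_*^2$ is bounded away from zero, so the oracle power stays bounded away from $\gamma$. ∎

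**Proof of Theorem 4.** Here $\log p\ge c_0n^{3/10}$ for some $c_0>0$. By (A.2), $|\mathcal N_S|\le p$ for large $n$. Put $\lambda_n^2=\log p/n$. As in Lemma A.2, a fixed $m^*\in\mathcal N_{\mathcal A}$ satisfies $\|m^*-m\|_n\le2n^{-2/5}\le\lambda_n$ whp.

Using the full sample, minimize
$$\|Y-f\|_n^2+C_1|S|\lambda_n^2\quad\text{over } |S|\le s,\ f\in\mathcal N_S.$$
Write $k_+=|S\setminus\mathcal A|$, $k_-=|\mathcal A\setminus S|$ and $k=k_++k_-$. At most $p^{2k}$ pairs $(S,f)$ have a given value $k\ge1$. Sub-Gaussian union bounds and (C4) show that whp, for all these pairs,
$$
\Big|\frac1n\sum_i\epsilon_i(f_i-m_i^*)\Big|\le C\sqrt k\,\lambda_n\|f-m^*\|_n,\qquad
\|f-m\|_n\ge\frac{l_n\sqrt{k_-}}K-C\sqrt k\,\lambda_n. \tag{A.10}
$$

Suppose that the minimizer has $k\ge1$. Comparing it with $(\mathcal A,m^*)$ and using the first bound in (A.10) gives
$$
\tfrac12\|f-m\|_n^2+C_1(k_+-k_-)\lambda_n^2\le C_2k\lambda_n^2,
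$$
where $C_2$ does not depend on $C_1$. Take $C_1=2C_2$. Then $k_+\le3k_-$, so $k_-\ge1$, and $\|f-m\|_n^2\le6C_2k_-\lambda_n^2$. The second bound in (A.10) now forces $l_n\le C_3\lambda_n$ for a constant $C_3$. Hence the minimizer selects $\mathcal A$ whp if $l_n>C_3\lambda_n$.

The model restricted to the active covariates satisfies (C1)–(C6) with bounded $\Lambda$. For (C3), its score is $E(\rho\mid X_0,V_{\mathcal A})$. In that model (2.5) holds with dimension bound $n$ and $R=n$. Compute $T_n$ from the selected covariates. Whp it equals the statistic computed from the nonrandom set $\mathcal A$, to which Theorem 2 applies. ∎

## References

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 608–650.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869.

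Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 272–294.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* 92, 477–489.

Cui, S., Guo, X. and Zhang, Z. (2024). Estimation and inference in ultrahigh dimensional partially linear single-index models. arXiv:2404.04471.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

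Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. *Biometrika* 93, 509–524.

Hirshberg, D. A. and Wager, S. (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4, 1476–1526.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Liang, H., Liu, X., Li, R. and Tsai, C.-L. (2010). Estimation and testing for partially linear single-index models. *Ann. Statist.* 38, 3811–3836.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45, 158–195.

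Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* 47, 2671–2703.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13, 2970–3008. Example numbering follows arXiv:1708.07986.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 5728–5741.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

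Yatchew, A. (1997). An elementary estimator of the partial linear model. *Econom. Lett.* 57, 135–143.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.
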